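# Learnable implies efficiently learnable: discrete Bayesian networks of bounded in-degree under local assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which assumptions allow the structure of a Bayesian network to be learned efficiently from observational data. Call an assumption *local* if it restricts only the mechanism of each node and the law of its parents, in the same way at every node. Equal entropies, additive noise and lower bounds on edge strength are examples.

For a fixed finite alphabet and bounded in-degree, we show that no local assumption separates sample complexity from running time by more than a polynomial. Suppose some estimator recovers the Markov equivalence class, or the DAG, of every admissible network on at most $2d$ nodes from $N$ samples. Then one fixed algorithm does the same on $d$ nodes from $\tilde O(d^2N^2)$ samples in polynomial time. The algorithm needs a test of whether a single table satisfies the assumption, and it needs neither faithfulness nor positivity. If the assumption involves the law of the parents, the estimator must tolerate perturbations of size $N^{-1/2}$ in that law.

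For a finite library of positive rational tables, identifiability alone implies polynomial-time learnability. Under a tail condition, we also obtain results for DAG recovery on general state spaces. Finally, we classify nonparametric assumptions given by finitely many continuous moment equations on a finite alphabet: they identify the DAG if and only if they fix a generalized entropy.

## 1 Introduction

A distribution factorizes over many directed acyclic graphs (DAGs), so learning a Bayesian network from data requires an assumption. The theory has usually developed in two stages. First an assumption is shown to identify the graph, as happened for non-Gaussian noise (Shimizu et al., 2006), additive noise (Peters et al., 2014) and equal variances (Peters and Bühlmann, 2014). Then a separate argument, tailored to that assumption, gives an efficient algorithm. The second stage seems unavoidable, since structure learning in general is NP-hard even with unlimited data (Chickering et al., 2004).

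Gao and Aragam (2021) set out to find the weakest assumptions under which efficient learning is possible. They replaced parametric restrictions by a condition on conditional entropies. Their polynomial-time guarantee also requires a condition that makes forward Markov boundary search exact, and ancestral Markov boundaries of logarithmic size.

In this paper we answer their question for all assumptions that are imposed one node at a time, when the alphabet is finite and the in-degree is bounded. For such assumptions, whatever suffices statistically also suffices computationally. We also show that their use of entropy was in a precise sense forced.

### 1.1 Contributions

All variables are observed throughout. Our results are as follows.

1. *Identifiability* (Theorem 3.2). On any state space, a local assumption identifies the DAG if and only if it is satisfied by the conditional law of a node given all the others only at sinks, and only with their true parents.

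2. *Classification* (Theorem 3.3). Consider positive distributions on a finite alphabet, and finitely many continuous moment equations that exclude no conditional distribution. These identify the DAG if and only if they fix a function that is strictly concave in the lexicographic order. Otherwise they do not even identify the skeleton.

3. *Structure learning* (Algorithm 1, Theorem 5.2). This is the main result. For a finite alphabet and bounded in-degree, a single algorithm recovers the equivalence class or the DAG under any local assumption, given a test for single tables. Its cost is polynomial in $d$ and in the optimal sample size on $2d$ nodes (Definition 2).

4. *Finite libraries* (Theorem 5.3). If the tables come from a fixed finite set with positive rational entries, identifiability implies polynomial-time learnability. No gap condition or bound on the out-degree is needed.

5. *General state spaces* (Theorems 5.4 and 5.5). Suppose the in-degree is bounded, the assumption concerns mechanisms only, and log-densities have exponential tails. If the DAG is learnable from polynomially many samples, learning it reduces in polynomial time to single-node regression. For compact classes with densities bounded below, identifiability alone gives $O(\log d)$ samples on graphs of bounded degree.

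One observation drives the algorithmic results. Suppose the conditional law of a node given the rest satisfies the assumption. Add a second copy of the node, drawn from that law. The larger network still satisfies the assumption, and its distribution cannot tell the node from its copy. The copy is a sink, so identifiability forces the original to be a sink too. More generally, a mistake of backward search produces two networks that no estimator can distinguish.

### 1.2 Related work

Under faithfulness, the equivalence class can be found by conditional independence tests (Spirtes and Glymour, 1991; Mokhtarian et al., 2021; Franquesa Monés et al., 2026). Lee et al. (2026) relax faithfulness for Markov blanket search. Without assumptions of this kind, finding a small network is NP-hard even when one is promised to exist (Bhattacharyya et al., 2024a).

Efficient algorithms without faithfulness are known for particular models. These include equal variances (Ghoshal and Honorio, 2017; Gao et al., 2020; Daskalakis et al., 2025), Bregman scores (Rajendran et al., 2021) and additive noise (Peters et al., 2014; Rolland et al., 2022). Several of them remove sinks one at a time. The closest general framework is that of Peters et al. (2011), who deduce multivariate identifiability from a bivariate condition. We know of no earlier result that derives an efficient algorithm from statistical learnability alone, and of no converse to the entropy condition. Bounds tailored to a specific model will usually be sharper than ours.

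We borrow several tools. Adding a conditionally independent copy is the device behind the information inequality of Zhang and Yeung (1998). Redrawing one coordinate is the conditional randomization test of Candès et al. (2018). Concave measures of uncertainty go back to DeGroot (1962). Lemma 5.1 resembles recursions on chordal graphs used by Wienöbst et al. (2021) and Bhattacharyya et al. (2024b). Other sources are credited where they are used.

## 2 Preliminaries

**Notation.** The node set is $V$, with $|V|=d$, and each $X_v$ takes values in a standard Borel space $\mathcal X$. We write $P_U$ for a marginal law and $P_{K|S}$ for a conditional law, defined arbitrarily on null events. Entropy and mutual information are $H$ and $I$, with natural logarithms. Total variation is $\mathrm{TV}$, and $h^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the standard bounds
$$\mathrm{TV}^2\le 1-(1-h^2)^2\le 2h^2\le \mathrm{KL}.$$

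**Graphical models.** The subgraph of $G$ induced on $A$ is $G[A]$. A set is *ancestral* if it contains the parents of its members. A *v-structure* is a triple $x\to z\leftarrow y$ with $x,y$ nonadjacent. Two DAGs are *equivalent*, written $G\sim G'$, if they have the same skeleton and v-structures (Verma and Pearl, 1990). Equivalence therefore passes to induced subgraphs. An edge $u\to v$ is *covered* if $\mathrm{pa}(v)=\mathrm{pa}(u)\cup\{u\}$. We use two known facts.

- **(F1)** Reversing a covered edge gives an equivalent DAG. If $G'\sim G$, some sequence of covered reversals turns $G'$ into $G$, reversing each edge on which they differ once and no other edge (Chickering, 1995).
- **(F2)** The DAGs equivalent to $G$ are obtained from its essential graph by orienting each undirected component, independently, with no directed cycle or v-structure (Andersson et al., 1997). These components are induced subgraphs and can be computed in polynomial time (Chickering, 1995).

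By (F1), the same distributions factorize over equivalent DAGs. On a finite alphabet, equivalent DAGs also have the same score $s(G)=\sum_v H(X_v\mid X_{\mathrm{pa}(v)})$.

**Local assumptions.** A *mechanism* with $j$ inputs is a Markov kernel $\kappa$ from $\mathcal X^j$ to $\mathcal X$. On a finite alphabet we also call it a *table*.

**Definition 1.** A *local assumption* is any set $\mathcal M$ of pairs $(\nu,\kappa)$, closed under permuting inputs, where $\kappa$ is a mechanism and $\nu$ is a law for its inputs. It is *structural* if membership does not depend on $\nu$. An *$\mathcal M$-network* is a DAG $G$ with mechanisms $\kappa_v$ whose joint law $P=\prod_v\kappa_v$ satisfies $(P_{\mathrm{pa}(v)},\kappa_v)\in\mathcal M$ for all $v$.

We say that $\mathcal M$ *identifies* the DAG if any two $\mathcal M$-networks with the same law, on any finite node set, have the same DAG. Identifying the equivalence class or the skeleton is defined likewise.

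Additive noise models and parametric families, with or without lower bounds on coefficients, are structural. The equal entropy condition $H(X_v\mid X_{\mathrm{pa}(v)})=c$ is local but not structural. Faithfulness is not local, and neither are the conditions of Gao and Aragam (2021) that involve ancestral sets.

Let $\mathcal M^\rho$ consist of the pairs $(\nu',\kappa)$ such that $\mathrm{TV}(\nu,\nu')\le\rho$ for some $(\nu,\kappa)\in\mathcal M$.

**Definition 2.** $N_\sim(d)$ is the least $N\ge1$ for which some estimator, given $N$ independent samples from any $\mathcal M^{1/\sqrt N}$-network on at most $d$ nodes, returns its equivalence class with probability at least $2/3$. $N_=(d)$ is defined in the same way for the DAG. Either may be infinite.

The estimator may use unlimited computation. If $N$ has the stated property, so does every larger integer. For structural assumptions $\mathcal M^\rho=\mathcal M$, so these are the ordinary minimax sample sizes.

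## 3 Identifiability under local assumptions

### 3.1 Conditions for identifiability

Let $(G,P)$ be an $\mathcal M$-network, and split $V$ into $A$ and $R$. A *proposal* on $R$ is an acyclic assignment $D$ of parent sets $\mathrm{pa}_D(v)\subseteq V$ to the nodes $v\in R$, together with mechanisms $\tilde\kappa_v$. It defines a DAG $G[A]+D$, in which $A$ is ancestral, and a law
$$\tilde P=P_A\prod_{v\in R}\tilde\kappa_v.$$
The *pairs* of the proposal are $(\tilde P_{\mathrm{pa}_D(v)},\tilde\kappa_v)$ for $v\in R$.

Let $R'$ be a disjoint copy of $R$. Draw $X\sim P$, and then generate $X_{R'}$ from $X_A$ using the proposal. Let $Q$ be the law of $(X_A,X_R,X_{R'})$, and let $Q^*$ be the law with $R$ and $R'$ exchanged.

**Lemma 3.1 (Duplication).**

(a) *If $\mathcal M$ identifies the DAG, the pairs of the proposal lie in $\mathcal M$, and $Q=Q^*$, then $G[A]+D=G$.*

(b) *Let $N_\sim(d+|R|)\le N<\infty$. If the pairs of the proposal lie in $\mathcal M^{1/\sqrt N}$ and $h^2(Q,Q^*)<1/(18N)$, then $G[A]+D\sim G$. If also $N_=(d+|R|)\le N$, then $G[A]+D=G$.*

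(c) *If $\tilde P=P$, then $Q=Q^*$. On a finite alphabet, $h^2(Q,Q^*)\le2h^2(P,\tilde P)$.*

Call $(v,S)$ an *apparent sink* of $P$ if the law of $X_v$ given all other variables is a mechanism $\kappa$ with inputs $S$ and $(P_S,\kappa)\in\mathcal M$.

**Theorem 3.2.** *A local assumption $\mathcal M$ identifies the DAG if and only if, in every $\mathcal M$-network, the apparent sinks are exactly the pairs $(v,\mathrm{pa}(v))$ with $v$ a sink.*

Both results are proved in Appendix A.

### 3.2 Algorithmic interpretation

By Theorem 3.2, every identifying local assumption has the same population algorithm: find an apparent sink, record its parents, delete it, and repeat. The direction matters, because sources need not be recognizable from their marginals.

**Example 1.** Let each source be a fair bit. Let every other node be the majority of three parents, flipped with a fixed probability $\epsilon\in(0,1/2)$. All marginals are uniform, so marginal entropies say nothing about the order.

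Nevertheless the DAG is identified. Put $\lambda=\log\frac{1-\epsilon}{\epsilon}$. Each allowed table has log-odds of constant absolute value. The log-odds of $X_v$ given the rest is its own term, plus $\pm\lambda$ for each child whose other two parents disagree.

When all other variables equal 1, no child contributes. If $v$ has children, make the other two parents of its first child disagree, and give all children the value favoured by the own term (the value 1 if $v$ is a source). The absolute value then increases by at least $\lambda$. Hence only sinks are apparent sinks. Their parent sets are determined because the tables are positive and depend on every input.

### 3.3 Which nonparametric assumptions identify the DAG?

Let $\mathcal X$ be finite with at least two elements, and let $\mathcal P$ be the set of strictly positive distributions on it. Given a continuous $\phi:\mathcal P\to\mathbb R^k$, let $\mathcal M_\phi$ consist of the pairs in which $\kappa$ is strictly positive, depends on each of its inputs, and satisfies
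$$\sum_x\nu(x)\,\phi\big(\kappa(\cdot\mid x)\big)=0 .$$
Equal entropy is the case $\phi=H-c$, and equal variance is $\phi=\mathrm{Var}-c$.

**Condition 1.** (i) $\phi(p^*)=0$ for some $p^*\in\mathcal P$. (ii) Any linear combination $\lambda\cdot\phi$ that is nonnegative on $\mathcal P$ vanishes identically.

Part (i) says that a source can exist. Part (ii) says that the assumption is nonparametric. If it fails, every row of every table is confined to the zero set of some $\lambda\cdot\phi$.

Say that $\phi$ *contains an entropy* if some map $\Phi=(\lambda_1\cdot\phi,\dots,\lambda_r\cdot\phi)$ satisfies
$$\Phi(tp+(1-t)p')>_{\rm lex}t\,\Phi(p)+(1-t)\,\Phi(p')\qquad\text{for all }p\ne p',\ 0<t<1 .$$
For a single equation, this means that $\phi$ or $-\phi$ is strictly concave.

**Theorem 3.3.** *For continuous $\phi$ satisfying Condition 1, the following are equivalent: (a) $\mathcal M_\phi$ identifies the DAG; (b) $\mathcal M_\phi$ identifies the skeleton; (c) $\phi$ contains an entropy.*

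The proof is in Appendix B. As an illustration, binary Rényi entropy of order $\alpha>0$ is strictly concave for $\alpha\le2$ and is neither concave nor convex for $\alpha>2$ (Ben-Bassat and Raviv, 1978). Fixing its average at a level in $(0,\log2)$ therefore identifies binary DAGs exactly when $\alpha\le2$.

## 4 Local Markov boundary search

From here through Section 5.3, $|\mathcal X|=m\ge2$ and mechanisms have at most $q\ge1$ inputs. Let $\widehat P$ be the empirical law of $n$ samples. For a failure probability $\delta$, put
$$\Lambda=m^{2q+1}+(2q+1)\log\frac{d+1}{\delta},\qquad \tau=\sqrt{\Lambda/n},\qquad \omega=8\tau\log\frac{e\,m^{q+1}}{8\tau}.$$
Let $\mathcal E$ be the event that $\mathrm{TV}(\widehat P_U,P_U)\le\tau$ whenever $|U|\le2q+1$. It has probability at least $1-\delta$ (Appendix C.1).

We use two tests. The first is our only access to $\mathcal M$.

**Table test.** Given $v$ and $S$ with $|S|\le q$, the test must accept if $\mathrm{TV}(\widehat P_{S,v},\nu\otimes\kappa)\le\tau$ for some $(\nu,\kappa)\in\mathcal M$. It may accept only if this holds with $2\tau$ in place of $\tau$. If it accepts, $S$ is a *plausible* parent set for $v$.

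For a finite library of tables, it suffices to check whether $\mathrm{TV}(\widehat P_{S,v},\widehat P_S\otimes\kappa)\le2\tau$ for some $\kappa$. For arbitrary $\mathcal M$ and fixed $m,q$, one can compare against a stored $\tau$-net, which has size polynomial in $1/\tau$.

**Screening test.** Let $K,S\subseteq A$ be disjoint with $|K\cup S|\le q+1$. We say that $S$ *screens* $K$ in $A$ if
$$\mathrm{TV}\big(\widehat P_{K,S,T},\ \widehat P_{S,T}\otimes\widehat P_{K|S}\big)\le4\tau\quad\text{for all }T\subseteq A\setminus(K\cup S)\text{ with }|T|\le q .$$

A node may have up to $d-1$ children, so its Markov boundary can be far too large to condition on. The next result shows that small sets $T$ suffice. Hamilton et al. (2017) prove a statement of this type for nondegenerate Markov random fields of bounded degree.

**Proposition 4.1.** *Suppose $\mathcal E$ holds, $\tau\le1/16$, and $P_A$ factorizes over a DAG of in-degree at most $q$. If $I(X_K;X_{A\setminus K}\mid X_S)=0$, then $S$ screens $K$ in $A$. If $S$ screens $K$ in $A$, then $I(X_K;X_{A\setminus K}\mid X_S)\le2d\omega$.*

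## 5 Learning DAGs

### 5.1 Algorithm

When only the equivalence class is identifiable, deleting apparent sinks can get stuck. Suppose the truth is $X\to Y$, and $\mathcal M$ allows $P_X$, $P_{Y|X}$ and $P_{X|Y}$, but not $P_Y$. After $X$ is deleted, $Y$ cannot be.

We therefore delete small blocks of nodes, and let each step reorient what was deleted earlier. The reorientation is efficient.

**Lemma 5.1.** *Given a DAG $F$ and a list of allowed parent sets for each node, one can find a DAG $F'\sim F$ that respects the lists, or report that none exists. The time is polynomial in $d$ and the total length of the lists.*

**Algorithm 1.**

1. Set $A=V$, and let $D$ be the empty assignment of parent sets.
2. While $A\neq\emptyset$, go through the disjoint sets $K,S\subseteq A$ such that $K\ne\emptyset$, $|K\cup S|\le q+1$, and $S$ screens $K$ in $A$.
   - (a) Form a DAG $F$ from a complete DAG on $A\setminus K$, a complete DAG on $K$, all edges from $S$ to $K$, and the parent sets $D$ on $V\setminus A$.
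   - (b) Use Lemma 5.1 to seek $F'\sim F$ in which the nodes of $A\setminus K$ keep their parents and all other nodes have plausible parent sets.
   - (c) At the first success, replace $A$ by $A\setminus K$. Let $D$ be the parent sets in $F'$ of the nodes outside the new $A$, and start the next round. If no pair succeeds, fail.
3. Return $\widehat G=D$.

The only threshold is the sampling error $\tau$. The algorithm does not need to know $N$ or any gap.

### 5.2 Main statistical guarantees

**Theorem 5.2.** *There is an absolute constant $C$ with the following property. Let $\mathcal M$ be any local assumption on an alphabet of size $m$, with at most $q$ inputs per mechanism, and let $N_\sim(2d)\le N<\infty$. Suppose*
$$n\ \ge\ C\,\Lambda\,d^2N^2\log^2(m^{q+1}dN).$$
*Then for every $\mathcal M$-network on $d$ nodes, Algorithm 1 returns $\widehat G\sim G$ with probability at least $1-\delta$. If also $N_=(2d)\le N$, it returns $\widehat G=G$ with this probability. It runs in time $n\,(md)^{O(q)}$, plus one table test for each pair $(v,S)$ with $|S|\le q$.*

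The proof is in Appendix C. For fixed $m$ and $q$, a polynomial sample bound for any estimator, such as exhaustive score maximization, thus yields a polynomial-time algorithm. Since $C$ is absolute, $\mathcal M$ may depend on $d$, for instance through a shrinking bound on edge strength.

The hypothesis concerns all $\mathcal M$-networks, and is stronger than identifiability of the one network that generated the data. This is why the theorem does not conflict with NP-hardness.

### 5.3 Application to finite libraries

For finite libraries, the quantitative hypothesis of Theorem 5.2 holds automatically.

**Theorem 5.3.** *Let $\mathcal M$ be a structural assumption consisting of finitely many tables with strictly positive rational entries. If $\mathcal M$ identifies the equivalence class, then Algorithm 1 recovers it with probability $1-\delta$, using time and samples polynomial in $d$ and $\log(1/\delta)$. The same holds for the DAG. The polynomial depends on $\mathcal M$.*

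Identifiability is plainly necessary, so for these assumptions it is equivalent to polynomial-time learnability. The theorem covers Example 1 for rational $\epsilon$, with arbitrary depth and out-degree. The proof is in Appendix D.

### 5.4 Extension to general distributions

Now let $\mathcal X$ be arbitrary. We count evaluating a density, or drawing from a mechanism, as one operation.

**Condition 2.** $\mathcal M$ is structural, with at most $q$ inputs per mechanism. Its mechanisms have densities with respect to a fixed $\sigma$-finite measure. For some $B\ge1$, all $\kappa\in\mathcal M$, all $x$ and all $t\ge0$,
$$\Pr_{Y\sim\kappa(\cdot|x)}\big(|\log\kappa(Y\mid x)|>Bt\big)\le2e^{-t}.$$

A *regression routine* takes $n_0(\varepsilon,\delta)$ samples of $(X_S,X_v)$ and returns either a mechanism $\hat\kappa\in\mathcal M$ with inputs $S$, or nothing. When $S=\mathrm{pa}(v)$, it must achieve $\mathrm{TV}(P_{S,v},P_S\otimes\hat\kappa)\le\varepsilon$ with probability $1-\delta$. No accuracy is required for other sets $S$.

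**Theorem 5.4.** *Assume Condition 2, and let a regression routine and a finite bound $N\ge N_=(d+1)$ be given. For some $n_1=\tilde O(qB^2d^4N^2)$, the DAG of any $\mathcal M$-network on $d$ nodes can be recovered with probability $1-\delta$ from*
$$n_0\Big(\frac{\delta}{3dn_1},\frac{\delta}{3d}\Big)+n_1$$
*samples. This takes one regression for each pair $(v,S)$ with $|S|\le q$, and $n_1d^{O(q)}$ further operations. Here $\tilde O$ hides factors polylogarithmic in $d,N,B,1/\delta$.*

**Theorem 5.5.** *Assume Condition 2, and suppose that:*

- *$\mathcal M$ identifies the DAG;*
- *$\kappa(y\mid x)\ge g_0(y)$ for all $\kappa\in\mathcal M$, where $g_0$ is a fixed positive function;*
- *for each number of inputs, $\mathcal M$ is compact in the metric $\sup_{x,y}|\kappa-\kappa'|+\sup_x\mathrm{TV}(\kappa(\cdot|x),\kappa'(\cdot|x))$.*

*Then for each $\Delta$ there is an algorithm that recovers the DAG of every $\mathcal M$-network of out-degree at most $\Delta$, with probability $1-\delta$, from $n=O(\log(d/\delta))$ samples in $O(n\,d^{O(q)})$ operations. The constants depend on $\mathcal M$ and $\Delta$ and are not explicit.*

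For example, let $X_v=f_v(X_{\mathrm{pa}(v)})+\sigma_vZ_v$ with standard Gaussian $Z_v$. Let $\sigma_v$ range over a compact subset of $(0,\infty)$. Let $f_v$ range over a sup-norm compact set of bounded $C^3$ functions that depend on every argument. This class is identifiable (Peters et al., 2014), so Theorem 5.5 applies. Both theorems are proved in Appendix E.

## 6 Conclusion

For discrete networks of bounded in-degree, a local assumption that permits structure learning from polynomially many samples also permits it in polynomial time, given a test for single tables. Among nonparametric moment assumptions, the identifying ones are exactly the generalized entropy conditions.

Several questions remain. We do not know whether the overhead $d^2N^2$ is necessary. On general state spaces, our results recover the DAG but do not cover assumptions that identify only its equivalence class. We have not treated hidden variables.

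## References

- Andersson, Madigan and Perlman (1997). A characterization of Markov equivalence classes for acyclic digraphs. *Ann. Statist.* 25.
- Baker (1975). *Transcendental Number Theory*. Cambridge University Press.
- Ben-Bassat and Raviv (1978). Rényi's entropy and the probability of error. *IEEE Trans. Inform. Theory* 24.
- Bhattacharyya, Choo, Gayen and Myrisiotis (2024a). Learnability of parameter-bounded Bayes nets. arXiv:2407.00927.
- Bhattacharyya, Gayen, George John, Sen and Vinodchandran (2024b). Distribution learning meets graph structure sampling. arXiv:2405.07914.
- Candès, Fan, Janson and Lv (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B* 80.
- Chickering (1995). A transformational characterization of equivalent Bayesian network structures. *UAI*.
- Chickering, Heckerman and Meek (2004). Large-sample learning of Bayesian networks is NP-hard. *JMLR* 5.
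- Daskalakis, Kandiros and Yao (2025). Learning Gaussian DAG models without condition number bounds. arXiv:2511.06164.
- DeGroot (1962). Uncertainty, information, and sequential experiments. *Ann. Math. Statist.* 33.
- Franquesa Monés, Zhang and Uhler (2026). On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.
- Gao and Aragam (2021). Efficient Bayesian network structure learning via local Markov boundary search. arXiv:2110.06082.
- Gao, Ding and Aragam (2020). A polynomial-time algorithm for learning nonparametric causal graphs. arXiv:2006.11970.
- Ghoshal and Honorio (2017). Learning identifiable Gaussian Bayesian networks in polynomial time and sample complexity. arXiv:1703.01196.
- Hamilton, Koehler and Moitra (2017). Information theoretic properties of Markov random fields, and their algorithmic applications. arXiv:1705.11107.
- Klivans and Meka (2017). Learning graphical models using multiplicative weights. arXiv:1706.06274.
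- Lee, Krishnamoorthy and Piatkowski (2026). High-order Markov blanket discovery via a k-order relaxation of the faithfulness assumption. arXiv:2607.26357.
- Mokhtarian, Akbari, Ghassami and Kiyavash (2021). A recursive Markov boundary-based approach to causal structure learning. *KDD Workshop on Causal Discovery*.
- Peters and Bühlmann (2014). Identifiability of Gaussian structural equation models with equal error variances. *Biometrika* 101.
- Peters, Mooij, Janzing and Schölkopf (2011). Identifiability of causal graphs using functional models. *UAI*.
- Peters, Mooij, Janzing and Schölkopf (2014). Causal discovery with continuous additive noise models. *JMLR* 15.
- Rajendran, Kivva, Gao and Aragam (2021). Structure learning in polynomial time: greedy algorithms, Bregman information, and exponential families. *NeurIPS*.
- Rolland et al. (2022). Score matching enables causal discovery of nonlinear additive noise models. *ICML*.
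- Seymour and Zaslavsky (1984). Averaging sets: a generalization of mean values and spherical designs. *Adv. Math.* 52.
- Shimizu, Hoyer, Hyvärinen and Kerminen (2006). A linear non-Gaussian acyclic model for causal discovery. *JMLR* 7.
- Spirtes and Glymour (1991). An algorithm for fast recovery of sparse causal graphs. *Soc. Sci. Comput. Rev.* 9.
- Verma and Pearl (1990). Equivalence and synthesis of causal models. *UAI*.
- Wienöbst, Bannach and Liśkiewicz (2021). Polynomial-time algorithms for counting and sampling Markov equivalent DAGs. *AAAI*.
- Zhang and Yeung (1998). On characterization of entropy function via information inequalities. *IEEE Trans. Inform. Theory* 44.

## A Proofs of Lemma 3.1 and Theorem 3.2

*Proof of Lemma 3.1.* Build a network on $V\cup R'$ by keeping the true network on $V$ and placing the proposal on $R'$. Call its DAG $G_1$. Its law is $Q$. Since $(X_A,X_{R'})$ has law $\tilde P$, the pairs at the new nodes are those of the proposal.

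Exchanging the names of $R$ and $R'$ gives a second network, with DAG $G_2$ and law $Q^*$. Their induced subgraphs on $V$ are
$$G_1[V]=G,\qquad G_2[V]=G[A]+D .$$

(a) Both are $\mathcal M$-networks with the same law, so $G_1=G_2$.

(b) Both are $\mathcal M^{1/\sqrt N}$-networks on $d+|R|$ nodes, and
$$\mathrm{TV}\big(Q^{\otimes N},Q^{*\otimes N}\big)^2\le1-\big(1-h^2(Q,Q^*)\big)^{2N}\le2N\,h^2(Q,Q^*)<\tfrac19 .$$
So no estimator returns one answer with probability $2/3$ under $Q$ and a different answer with probability $2/3$ under $Q^*$. Hence $G_1\sim G_2$, or $G_1=G_2$ in the second case. Now restrict to $V$.

(c) If $\tilde P=P$, then $X_R$ and $X_{R'}$ are conditionally i.i.d. given $X_A$. On a finite alphabet, let $a(x_A)=\sum_{x_R}\sqrt{P(x_R|x_A)\tilde P(x_R|x_A)}$. Then
$$1-h^2(Q,Q^*)=\mathbb E\,a^2\ge(\mathbb E\,a)^2=\big(1-h^2(P,\tilde P)\big)^2 .\qquad\square$$

*Proof of Theorem 3.2.* A sink together with its parents is always an apparent sink. Suppose $\mathcal M$ identifies the DAG, and let $(v,S)$ be an apparent sink. It gives a proposal on $R=\{v\}$ with $\tilde P=P$. By parts (c) and (a) of Lemma 3.1, $G[V\setminus v]+D=G$. Thus $v$ is a sink with parents $S$.

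Conversely, assume the condition and take two $\mathcal M$-networks with the same law. A sink of the second is an apparent sink, so it is a sink of the first with the same parents. Deleting it leaves two $\mathcal M$-networks with the same law. Induction finishes the proof. $\square$

## B Proof of Theorem 3.3

Clearly (a) implies (b).

### B.1 Entropies identify the DAG

Assume (c). The lexicographic order is compatible with addition and positive scaling. By induction on the size of the support, every finitely supported random $p\in\mathcal P$ therefore satisfies $\Phi(\mathbb Ep)\ge_{\rm lex}\mathbb E\Phi(p)$, with equality only if $p$ is constant.

Let $(v,S)$ be an apparent sink. Then
$$\mathbb E\,\Phi(P_{v|V\setminus v})=0=\mathbb E\,\Phi(P_{v|\mathrm{pa}(v)}).$$
Applying the inequality conditionally on $X_{\mathrm{pa}(v)}$ gives $P_{v|V\setminus v}=P_{v|\mathrm{pa}(v)}$. Since $P$ is positive and tables depend on all their inputs, $S=\mathrm{pa}(v)$.

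Suppose $v$ has a child $u$, and let $U$ be the set of predecessors of $u$ in a topological order. Then $X_v$ and $X_u$ are independent given $X_{U\setminus v}$. So the table of $u$ ignores $v$, a contradiction. Theorem 3.2 now gives (a).

### B.2 An averaging lemma

The following is a weighted form of a theorem of Seymour and Zaslavsky (1984).

**Lemma B.1.** *Let $\Omega$ be path-connected, let $E$ be a finite-dimensional normed space, and let $\Psi:\Omega\to E$ be continuous with $0$ in the interior of $\mathrm{conv}\,\Psi(\Omega)$. Then there are $\rho,\varepsilon>0$ such that, for every finite positive probability vector $(w_z)$ with $\max w_z\le\varepsilon$ and every $y_0\in E$ with $\|y_0\|\le\rho$, some points $\xi_z\in\Omega$ satisfy $\sum_zw_z\Psi(\xi_z)=y_0$.*

*Proof.* Choose $\xi^1,\dots,\xi^l$ so that $0$ is interior to the convex hull of their images. For some $\rho>0$ there are weights $a_i(y)\ge0$, affine in $y$ on the ball $\|y\|\le2\rho$, with $\sum_ia_i(y)=1$ and $\sum_ia_i(y)\Psi(\xi^i)=y$. Take a path $\pi:[1,l]\to\Omega$ with $\pi(i)=\xi^i$.

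Let $\sigma_y$ be the nondecreasing step function on $[0,1]$ that equals $i$ on an interval of length $a_i(y)$. Cut $[0,1]$ into intervals of lengths $w_z$, and let $\bar\sigma_{y,z}$ be the average of $\sigma_y$ on interval $z$. The map
$$\Gamma(y)=\sum_zw_z\Psi\big(\pi(\bar\sigma_{y,z})\big)$$
is continuous. Since $\sigma_y$ is constant on all but at most $l$ intervals, $\|\Gamma(y)-y\|\le2l\varepsilon\max\|\Psi\circ\pi\|$. This is at most $\rho$ for small $\varepsilon$.

Thus $y\mapsto y_0+y-\Gamma(y)$ maps the ball of radius $2\rho$ into itself. By Brouwer's theorem it has a fixed point, at which $\Gamma(y)=y_0$. $\square$

### B.3 Without an entropy, the skeleton is not identified

Assume (c) fails.

*Step 1: a flat segment.* Take a longest linearly independent sequence $\lambda_1,\dots,\lambda_r$, possibly empty, with the following property. Each $\Phi_i=\lambda_i\cdot\phi$ is concave on every segment of $\mathcal P$ on which $\Phi_1,\dots,\Phi_{i-1}$ are affine. Call a segment *flat* if all the $\Phi_i$ are affine on it.

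On a segment that is not flat, the first non-affine $\Phi_i$ is concave, so it lies strictly above its chord at interior points. If no segment of positive length were flat, (c) would hold. So such a segment exists.

*Step 2: symmetric couplings.* For $p\in\mathcal P$ and a vector $u$ with $\sum_xu(x)=0$, put
$$\Pi_{p,u}(x,y)=p(x)p(y)+u(x)u(y).$$
When it is positive, this is a symmetric law with marginals $p$ and conditional rows $p_x=p+\frac{u(x)}{p(x)}u$. The rows lie on a line and average to $p$. If $u\ne0$, there are rows strictly on both sides of $p$.

Let $\Omega$ be the set of $(p,u)$ for which $\Pi_{p,u}$ is positive and the segment spanned by the rows is flat. It contains every $(p,0)$, and shrinking $u$ shows that it is path-connected. By Step 1 it contains some $(p_0,u_0)$ with $u_0\neq0$. Define
$$\gamma(p,u)=\phi(p)-\sum_xp(x)\phi(p_x),\qquad\Psi(p,u)=\big(\phi(p),\gamma(p,u)\big).$$

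*Step 3: zero is an interior point.* Suppose $\mu\cdot\phi(p)+\lambda\cdot\gamma(p,u)\ge0$ on $\Omega$. Taking $u=0$ and using Condition 1(ii) gives $\mu\cdot\phi\equiv0$. Hence $\lambda\cdot\gamma\ge0$ on $\Omega$.

We claim that $\lambda\cdot\phi$ is concave on every flat segment. If not, then on some subsegment the difference $f$ between $\lambda\cdot\phi$ and its chord has a negative minimum. Let $p$ be the rightmost minimizer, and take a small $u\neq0$ along the segment. Then $\lambda\cdot\gamma(p,u)=f(p)-\sum_xp(x)f(p_x)<0$, a contradiction.

By maximality of $r$, the vector $\lambda$ lies in the span of the $\lambda_i$, so $\lambda\cdot\gamma\equiv0$ on $\Omega$. Thus every linear functional that is nonnegative on $\Psi(\Omega)$ vanishes on it. By separation, $0$ is interior to $\mathrm{conv}\,\Psi(\Omega)$ within $E=\mathrm{span}\,\Psi(\Omega)$.

*Step 4: two networks.* Let $Z=(Z_1,\dots,Z_t)$ and $W$ be independent sources, each coordinate having law $p^*$. Fix values $z_0$ and $w_0$. Given $(Z,W)=(z,w)$, draw $(X,Y)$ from $\Pi_{\xi(z,w)}$, where:

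- $\xi(z_0,w_0)=(p_0,u_0)$;
- $\xi(z_0,w)=(p_0,0)$ for $w\ne w_0$;
- $\xi(z,w)=\xi_z$ for $z\ne z_0$.

As $t$ grows, all probabilities $\Pr(Z=z)$ tend to zero uniformly. Apply Lemma B.1 to the law of $Z$ given $Z\ne z_0$. For large $t$, it lets us choose the $\xi_z$ to cancel the contribution of $z_0$, so that $\mathbb E\,\Psi(\xi(Z,W))=0$.

Factorize in the order $Z,W,X,Y$, and discard inputs that a table ignores. The moment equation holds at $X$ because $\mathbb E\phi(p)=0$. It holds at $Y$ because also $\mathbb E\gamma=0$. So this is an $\mathcal M_\phi$-network, and in it $W$ is adjacent to $Y$ but not to $X$. Exchanging $X$ and $Y$ preserves the law and changes the skeleton. Hence (b) fails. $\square$

## C Proof of Theorem 5.2

### C.1 Preliminary bounds and proof of Proposition 4.1

For $|U|\le2q+1$, the Cauchy–Schwarz inequality gives $\mathbb E\,\mathrm{TV}(\widehat P_U,P_U)\le\frac12\sqrt{m^{2q+1}/n}$. By McDiarmid's inequality, the distance exceeds its mean by $t$ with probability at most $e^{-2nt^2}$. A union bound over at most $(d+1)^{2q+1}$ sets gives $\Pr(\mathcal E)\ge1-\delta$.

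On $\mathcal E$, every true parent set is plausible. Moreover, each plausible set $S$ for $v$ has a witness $(\nu,\kappa)\in\mathcal M$ with
$$\mathrm{TV}(P_S,\nu)\le3\tau,\qquad\mathrm{TV}(P_{S,v},P_S\otimes\kappa)\le6\tau.\tag{1}$$

*Proof of Proposition 4.1.* Changing one factor at a time gives
$$\mathrm{TV}\big(P_{S,T}\otimes P_{K|S},\,\widehat P_{S,T}\otimes\widehat P_{K|S}\big)\le\mathrm{TV}\big(P_{S,K},\,P_S\otimes\widehat P_{K|S}\big)+\tau\le3\tau .$$
So each screening statistic is within $4\tau$ of its population value. This proves the first claim.

For the second, let $P'=P_{A\setminus K}\otimes P_{K|S}$, and take parents in the DAG over which $P_A$ factorizes. Then
$$I(X_K;X_{A\setminus K}\mid X_S)=H(P')-H(P_A)\le\sum_{v\in A}\Big[H_{P'}(X_v\mid X_{\mathrm{pa}(v)})-H_P(X_v\mid X_{\mathrm{pa}(v)})\Big].$$
The inequality holds because the score bounds the entropy of every law, with equality for $P_A$.

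A family $\{v\}\cup\mathrm{pa}(v)$ that misses $K$ has the same law under $P$ and $P'$. A family that meets $K$ lies in some tested set $K\cup S\cup T$, so its two laws are within $8\tau$.

By coupling and Fano's inequality, two laws on $M$ points within distance $\eta\le1/2$ have entropies within $\eta\log(eM/\eta)$. Each bracket is therefore at most $2\omega$. $\square$

### C.2 Proof of Lemma 5.1

By (F2), we may treat each undirected component $C$ separately. Parents outside $C$ are fixed, so the lists reduce to lists of subsets of $C$.

For connected $U\subseteq C$, let $\partial U$ be its set of neighbours in $C\setminus U$. Recursively, call $U$ *solvable* if some $v\in U$ satisfies three conditions: $v$ is adjacent to all of $\partial U$, the set $\partial U$ is on the list of $v$, and every component of $U\setminus v$ is solvable. We claim that a valid orientation exists if and only if $C$ is solvable.

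If $C$ is solvable, give each chosen node $v$ the parents $\partial U$. A component $U'$ of $U\setminus v$ has $\partial U'\subseteq\partial U\cup\{v\}$, so by induction all parent sets are cliques. The ends of an edge stay in one component until one of them is chosen, and that end later becomes a parent of the other. The orientation is therefore acyclic, covers every edge, and has no v-structure.

Conversely, take a valid orientation and a connected set $U$ such that all edges from $\partial U$ point into $U$. Let $v$ be the first node of $U$ in a topological order. For $x\in\partial U$, take a shortest path from $x$ to $v$ through $U$. If it had an interior node, both end edges would point inward, and the path would contain a v-structure. So $\mathrm{pa}(v)=\partial U$. The components of $U\setminus v$ inherit the hypothesis, so $C$ is solvable by induction.

Every set met in the recursion, other than $C$, is a component of $C\setminus(T\cup\{v\})$ for some $T$ on the list of some $v$. There are polynomially many such sets, and we store the answer for each. $\square$

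### C.3 An exchange lemma

The next lemma shows that the algorithm can always make progress.

**Lemma C.1.** *Let $G'\sim G$, and let $A\ne\emptyset$ be ancestral in $G'$ with $G'[A]=G[A]$. There are $W\subseteq V$, with $K=W\cap A\neq\emptyset$, and $S\subseteq A\setminus K$ such that:*

(i) *In $G[A]$, the set $K$ is a clique and has no child outside $K$. Each node of $K$ has exactly $S$ as its parents outside $K$.*

(ii) *Taking parent sets from $G$ on $W$, and from $G'$ elsewhere, gives a DAG $G''\sim G$.*

*Proof.* Fix a sequence of covered reversals from $G'$ to $G$ as in (F1). Call the connected components of the graph of reversed edges *cells*, counting isolated nodes as cells. Every cell $W$ has three properties.

First, $W$ satisfies (ii). Whether an edge is covered depends only on the parent sets of its ends, and a reversal changes only those sets. So the reversals inside $W$ form a sequence of covered reversals by themselves.

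Second, all nodes of $W$ have the same set $S_W$ of parents outside $W$. Indeed, edges between cells are never reversed, and the ends of a covered edge share all their other parents.

Third, no v-structure lies inside $W$. To see this, fix nonadjacent nodes $x,y$. The property of having both $x$ and $y$ as parents is invariant under equivalence. The ends of a covered edge $u\to v$ agree on this property, since $u$ is adjacent to all other parents of $v$. So the property is constant on $W$. If $x\in W$, it fails at $x$ and hence on all of $W$.

Now fix a topological order of $G'$. Among the cells that meet $A$, let $W$ be the one whose first node comes last. Put $K=W\cap A$ and $S=S_W$. Then $S\subseteq A\setminus K$, because $A$ is ancestral in $G'$.

If a node of $K$ had a child in $A\setminus K$, it would be a parent of that child's entire cell. That cell would then start later than $W$, contrary to the choice of $W$.

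It remains to show that $K$ is a clique. Suppose $a,b\in K$ are nonadjacent, and join them by a path of reversed edges. No reversed edge lies within $A$, and a reversed edge with one end in $A$ points into that end in $G$. So if an interior node of the path lies in $A$, its two path neighbours lie in $W\setminus A$ and are both its parents in $G$. They are adjacent by the third property, and we can skip the node.

Thus $a$ and $b$ are joined by a path with interior in $W\setminus A$. A shortest such path is induced. In $G'$ both of its end edges point inward, so it contains a v-structure inside $W$. This is a contradiction. $\square$

### C.4 Proof of the theorem

Work on $\mathcal E$. For a large absolute constant $C$, the bound on $n$ gives
$$\tau\le\tfrac1{16},\qquad144\,dN\omega<1.\tag{2}$$
We maintain the following invariant, which holds initially:

> $G[A]+D\sim G$, and all parent sets in $D$ are plausible.

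It implies that $P$ factorizes over $G[A]+D$. Hence $P_A$ factorizes over $G[A]$, and
$$\sum_{v\notin A}H(X_v\mid X_{\mathrm{pa}_D(v)})=H(X_V)-H(X_A).\tag{3}$$

*Some pair succeeds.* Apply Lemma C.1 to $G'=G[A]+D$. The last node of $K$ has the rest of $K\cup S$ among its parents in $G$, so $|K\cup S|\le q+1$. By (i), $I(X_K;X_{A\setminus K}\mid X_S)=0$, so $S$ screens $K$ in $A$.

The set $A\setminus K$ is ancestral in both $G'$ and $G''$. In each, replace the subgraph on this set by the complete DAG used in $F$. This removes exactly the v-structures with both parents in $A\setminus K$, so the two graphs remain equivalent.

The first graph now differs from $F$ only in the order within $K$, which affects neither the skeleton nor the v-structures. In the second, every node outside $A\setminus K$ has its true parents or its parents in $D$, and these are plausible. So step (b) succeeds.

*Every success preserves the invariant.* Suppose $(K,S,F')$ succeeds. Put $A'=A\setminus K$, and let $D'$ be the new parent sets. Define
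$$P'=P_{A'}\prod_{v\notin A'}P_{v|\mathrm{pa}_{D'}(v)} .$$
Using $s(F')=s(F)$, then (3), then Proposition 4.1,
$$\mathrm{KL}(P\|P')=s(F)-H(X_V)=H(X_{A'})+H(X_K\mid X_S)-H(X_A)=I(X_K;X_{A'}\mid X_S)\le2d\omega .$$

For $v\notin A'$, take a witness $(\nu_v,\tilde\kappa_v)$ from (1). These mechanisms form a proposal on $V\setminus A'$, with law $\tilde P$. We compare $\tilde P$ with $P$.

Put $r_v=\min\{1,\tilde\kappa_v/P_{v|\mathrm{pa}_{D'}(v)}\}$, with $r_v=1$ where the denominator vanishes, and let $r=\prod_vr_v$. Then $\tilde P\ge rP'$. By (1), $\mathbb E_P(1-r)\le\sum_v\mathbb E_P(1-r_v)\le6d\tau$. Since $\sqrt r\ge r$,
$$h^2(P,\tilde P)\le h^2(P,P')+\sum_x\sqrt{PP'}\,(1-r).$$
Now use $\sqrt{PP'}\le\frac32P+\frac12(\sqrt P-\sqrt{P'})^2$ and (2) to get
$$h^2(P,\tilde P)\le2h^2(P,P')+9d\tau\le2d\omega+9d\tau\le4d\omega<\frac1{36N}.$$

Consequently
$$\mathrm{TV}\big(\tilde P_{\mathrm{pa}_{D'}(v)},\nu_v\big)\le(18N)^{-1/2}+3\tau\le N^{-1/2},$$
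so the pairs of the proposal lie in $\mathcal M^{1/\sqrt N}$. Parts (c) and (b) of Lemma 3.1 give $G[A']+D'\sim G$, with equality if $N_=(2d)\le N$.

*Conclusion.* After at most $d$ rounds, $A$ is empty and $\widehat G=D$ is as claimed. Each round examines $d^{O(q)}$ pairs. For each pair, the screening test and Lemma 5.1 take time $(md)^{O(q)}$ once the empirical marginals are known. $\square$

## D Proof of Theorem 5.3

By Theorem 5.2, it suffices to bound the minimax sample size by a polynomial. We use the theorem of Baker and Feldman on linear forms in logarithms (Baker, 1975, Theorem 3.1):

> For fixed positive rationals $a_1,\dots,a_k$ there is a constant $C_0$ such that, for all $L\ge2$ and all integers $|b_i|\le L$, the sum $\sum_ib_i\log a_i$ is either zero or at least $L^{-C_0}$ in absolute value.

Apply it to the entries of the tables, and let $\alpha$ be the smallest entry. Let $P\ne P'$ be laws of $\mathcal M$-networks on $d$ nodes, and order the variables topologically for $P$. We show that the two laws are polynomially far apart. The argument is a directed analogue of an anti-concentration bound of Klivans and Meka (2017).

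Put $f_0=\log(P/P')$. If $f_i$ is not constant, let $x_j$ be the last variable on which it depends, and choose values $a,a'$ so that
$$f_{i+1}=f_i|_{x_j=a}-f_i|_{x_j=a'}\not\equiv0 .$$

The function $f_0$ is a sum of terms that each involve at most $q+1$ variables. In each difference, terms without $x_j$ cancel and the others lose a variable. So the process ends at a nonzero constant $f_t$ with $t\le q+1$. This constant is a signed sum of at most $2^{q+2}d$ logarithms of entries. Hence
$$|f_t|\ge\beta:=(2^{q+2}d)^{-C_0}.$$

The function $f_{i+1}$ depends only on variables before $x_j$. Given those variables, one of the values $a,a'$ makes $|f_i|\ge|f_{i+1}|/2$, and this value has conditional probability at least $\alpha$. Working back from $f_t$,
$$P\big(|f_0|\ge2^{-q-1}\beta\big)\ge\alpha^{q+1}.$$
It follows that
$$h^2(P,P')=\tfrac12\,\mathbb E_P\big(1-e^{-f_0/2}\big)^2\ge(2d)^{-C_1}$$
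for a constant $C_1$ depending only on $\mathcal M$.

Given $N$ samples from $P$, the probability that $P'$ has likelihood at least that of $P$ is at most $(1-h^2(P,P'))^N$, by Markov's inequality. There are at most $(|\mathcal M|(d+1)^q)^d$ networks. So exhaustive maximum likelihood finds the law $P$ exactly, with probability $2/3$, from polynomially many samples. By identifiability, that law determines the equivalence class or the DAG. $\square$

## E Proofs of Theorems 5.4 and 5.5

### E.1 A resampling test

A *triple* $k=(v,S,\kappa)$ is a node, a parent set, and a mechanism in $\mathcal M$ with those inputs. Let $X^k$ be $X$ with $X_v$ redrawn from $\kappa(\cdot\mid X_S)$.

Fix $\eta\in(0,1)$ and put $b=1+B\log(2/\eta)$. For a triple $\ell=(u,T,\lambda)$, define
$$f_\ell(x)=\tfrac1b\,\mathrm{clip}_{[-b,b]}\log\lambda(x_u|x_T),\qquad g_\ell(x)=\mathrm{clip}_{[0,1]}\big(|\log\lambda(x_u|x_T)|-b+1\big),$$
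$$\mathrm{disc}(k,\ell)=\max_{\psi\in\{f_\ell,\,g_\ell\}}\big|\mathbb E\psi(X)-\mathbb E\psi(X^k)\big| .$$

**Lemma E.1.** *Assume Condition 2. In an $\mathcal M$-network, regard a triple $k=(v,S,\kappa)$ as a proposal on $\{v\}$. Let $\mathcal J$ list $k$ and the true triples of $v$ and its children, and let $J$ be the length of this list. If $\mathrm{disc}(k,\ell)\le2\eta$ for all $\ell\in\mathcal J$, then $h^2(Q,Q^*)\le7J^2b\eta$.*

*Proof.* Write the densities as $Q=c\,a$ and $Q^*=c\,a^*$. Here $c$ is the product of the true mechanisms that do not involve $v$. The factor $a$ is the product of the remaining $J$ densities, and $a^*$ is $a$ with $v$ and its copy exchanged.

Let $\mathcal A$ be the event that each of the $J$ log-densities lies in $[-b,b]$ at both $X$ and $X^k$. This event is invariant under the exchange.

Condition 2 gives $\mathbb Eg_\ell(X)\le\eta$ for the true triples, and $\mathbb Eg_k(X^k)\le\eta$. By hypothesis, the other expectation is at most $3\eta$ in each case. Hence $Q(\mathcal A^c)=Q^*(\mathcal A^c)\le4J\eta$.

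On $\mathcal A$, the function $\log(a/a^*)$ equals
$$L=b\sum_{\ell\in\mathcal J}\pm\big(f_\ell(X)-f_\ell(X^k)\big),$$
where the minus sign occurs only for $k$. We have $|\mathbb E_QL|\le2Jb\eta$ and $|L|\le2Jb$. Therefore $\mathbb E_Q[L\mathbf 1_{\mathcal A}]\le10J^2b\eta$.

The exchange changes the sign of $L$, so
$$2\,\mathbb E_Q[L\mathbf 1_{\mathcal A}]=\int_{\mathcal A}c\,(a-a^*)\log\frac a{a^*}\ge4\int_{\mathcal A}\big(\sqrt Q-\sqrt{Q^*}\big)^2 .$$
Thus $h^2(Q,Q^*)\le\frac52J^2b\eta+4J\eta\le7J^2b\eta$. $\square$

**Algorithm 2.** The input is a finite list $\mathcal L$ of triples and a sample.

1. Estimate every $\mathrm{disc}(k,\ell)$ using empirical means. Say that $\ell$ *refutes* $k$ if the estimate exceeds $\eta$.
2. Set $A=V$. While $A\neq\emptyset$, find a triple $(v,S,\kappa)$ inside $A$ that no triple inside $A$ refutes. Give $v$ the parents $S$, and delete it from $A$.

By Hoeffding's inequality, $O(\eta^{-2}\log(2|\mathcal L|/\delta))$ samples make all estimation errors smaller than $\eta/2$ with probability $1-\delta/3$.

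### E.2 Proof of Theorem 5.4

Choose $\eta$ with $7(d+1)^2b\eta<1/(18N)$ and $1/\eta=\tilde O(Bd^2N)$. Let $n_1$ be the sample size above for $|\mathcal L|\le(d+1)^{q+1}$. Run the regression routine for every $(v,S)$ on the first part of the sample, and let $\mathcal L$ be the list of outputs.

With probability $1-\delta/3$, all $d$ regressions on true parent sets have error at most $\delta/(3dn_1)$. Their outputs form an $\mathcal M$-network on $G$, with law $P^\circ$. Replacing one mechanism at a time, from last to first, gives $\mathrm{TV}(P,P^\circ)\le\delta/(3n_1)$.

At a further cost of $\delta/3$, we may therefore assume that the remaining $n_1$ samples come from $P^\circ$. All true triples of $P^\circ$ lie in $\mathcal L$. Run Algorithm 2 on these samples, and suppose its estimates are accurate.

Assume inductively that $A$ is ancestral in $G$. The true triple of a sink of $G[A]$ has zero discrepancy against every triple inside $A$, so it is not refuted.

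Conversely, an unrefuted triple satisfies the hypothesis of Lemma E.1 in the network on $A$, with $J\le d+1$. So $h^2(Q,Q^*)<1/(18N)$. By Lemma 3.1(b), the triple names a sink of $G[A]$ and its true parents. This continues the induction. $\square$

### E.3 Proof of Theorem 5.5

Call a triple $(v,S,\kappa)$ *false* unless $v$ is a sink and $S=\mathrm{pa}(v)$. We first show that false triples have $h^2(Q,Q^*)\ge\gamma_0$, where $\gamma_0>0$ depends only on $\mathcal M$ and $\Delta$.

Use the notation of Lemma E.1. Let $U$ be the set of nodes that appear in $\mathcal J$, and let $U_0$ be $U$ without $v$ and its children. In the factor $c$, bound the densities at $U_0$ below by $g_0$. The variables outside $U$ then integrate out in reverse topological order. This gives
$$h^2(Q,Q^*)\ge\frac12\int\big(\sqrt a-\sqrt{a^*}\big)^2\prod_{u\in U_0}g_0(x_u),$$
where the integral is over $x_U$ and the copy of $x_v$.

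If the integral vanished, then $a=a^*$ almost everywhere. Consider the $\mathcal M$-network on $U$ in which the nodes of $U_0$ are sources and the other nodes keep their mechanisms. It would have $Q=Q^*$, although the triple is still false. This contradicts Lemma 3.1(a).

The integral depends only on the pattern of parent sets within $U$ and on $J\le\Delta+2$ mechanisms. There are finitely many patterns. For each, the integral is positive for every choice of mechanisms, and it is lower semicontinuous in them by Fatou's lemma. Compactness gives $\gamma_0$.

Choose $\eta$ with $7(\Delta+2)^2b\eta<\gamma_0$. By Lemma E.1, in every ancestral subnetwork each false triple has discrepancy greater than $2\eta$ against some member of $\mathcal J$.

Take a finite $\zeta$-net in $\mathcal M$ with $\zeta=\eta e^{-b}/4$, and let $\mathcal L$ contain all placements of its mechanisms on nodes and parent sets. Then $|\mathcal L|=O(d^{q+1})$.

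The functions $f_\ell$ and $g_\ell$ are $e^b$-Lipschitz in the value of the density. So each false triple of $\mathcal L$ has discrepancy greater than $3\eta/2$ against some triple of $\mathcal L$ inside the current set. A net point within $\zeta$ of a sink's true mechanism has discrepancy at most $2\zeta\le\eta/2$ against all such triples.

With estimation errors below $\eta/2$, Algorithm 2 therefore deletes a true sink with its true parents in every round. Since $\eta$ does not depend on $d$, this requires $O(\log(d/\delta))$ samples. $\square$
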